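# The Role of Unlearned Contexts in Best Arm Identification: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence identification of the arm with the largest marginal mean in Bernoulli bandits, when a context is seen before each pull. Contexts are known to reduce the sample complexity as the error probability $\delta$ tends to zero, a limit in which learning the reward function is free. We determine how much learning is needed at a given $\delta$. Let $\Delta$ be the gap, and let the conditional means lie in $[v,1-v]$ with $v\ge0$. First, for every context distribution and every prior on reward functions, no strategy improves to first order on the efficiency bound of the best model learnable from order $\log(1/\delta)/(\Delta^2(v+\Delta))$ samples. Second, this training size is sharp when the context distribution is known. Thus, at fixed $\delta$, an experiment that needs $n$ samples without contexts can be accelerated by contexts that take nearly $n^{3/2}$ samples to learn, and by none that take much longer. For two arms, we also obtain the minimax sample complexity, up to universal constants, for every known context distribution and every $\delta\le1/4$.

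## 1 Introduction

This paper concerns best-arm identification (BAI) with contexts, as introduced by Kato and Ariu (2021). The target is the arm with the largest reward averaged over contexts. A context explains part of the variation in the rewards, and can therefore shorten the experiment.

The existing optimality theory fixes the instance and lets the error probability vanish, so that learning the reward function costs nothing to first order. With a rich context, such as a user or a query, learning may take longer than the whole experiment. Kato and Ariu saw a symptom of this in simulations, where their algorithm trails the context-free one in the early rounds. One might expect a context to help only to the extent that it can be learned before the experiment ends. We show that this is false, and we determine by how much it can fail.

The setting is as follows. In round $t$, a context $X_t$ is drawn independently from a distribution $\zeta$ on a standard Borel space $\mathcal X$. The agent sees $X_t$, chooses $A_t\in[K]$, and receives a Bernoulli reward $Y_t$ with mean $\theta_{A_t}(X_t)$. An *instance* $\theta$ consists of arbitrary measurable functions $\theta_a:\mathcal X\to[0,1]$. Its marginal means are $\mu_a(\theta)=\int\theta_a\,d\zeta$.

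As in the lower bounds of Kato and Ariu, $\zeta$ is fixed. It is known to the agent except in Section 4.4. A strategy, possibly randomized, consists of a sampling rule, a stopping time $\tau$ and a recommendation $\hat a$.

**Definition 1.1.** A strategy is $\delta$-PAC if, on every instance with a unique best arm, it stops almost surely and recommends that arm with probability at least $1-\delta$.

We take $\delta\in(0,1/4]$ and write $d$ for the Bernoulli Kullback–Leibler (KL) divergence. We set $L=d(\delta,1-\delta)$, so that $L\ge1/2$ and $L\asymp\log(1/\delta)$.

**Main results.** Let $T_M$ be the characteristic time of the best predictor and allocation that can be learned from $M$ samples (Definition 2.1).

First, we prove that for every prior on instances, every $\delta$-PAC strategy satisfies

$$\mathbb E[\tau]\ \ge\ \min\Big\{\big(T_M-\alpha\Delta^{-2}\big)L,\ \ c\sqrt{M\,n_v}\Big\},\qquad n_v=\frac{(v+\Delta)L}{\Delta^2}.$$

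Here $\alpha>0$ is arbitrary, $c$ depends only on $\alpha$ and $K$, and $\Delta,1/M\le c$. Beating what $M$ samples can teach therefore costs at least the geometric mean of $M$ and $n_v$.

Second, we give an algorithm that attains this geometric mean. It is minimax optimal for two arms under every $\zeta$. Together, the two bounds show that $L/(\Delta^2(v+\Delta))$ is the critical training size. For $v=0$ and fixed $\delta$, this is the $3/2$ power of the context-free sample size $\Delta^{-2}$.

Third, we show that a polynomial separation between identification and learning persists when $\zeta$ is unknown.

**Organization.** Section 2 states the general lower bound. Section 3 specializes it to two arms and an arbitrary $\zeta$. Section 4 presents the algorithm and the three-halves law. The proofs are in the appendices.

**Related work.** The context-free theory is due to Kaufmann et al. (2016) and Garivier and Kaufmann (2016). Kato and Ariu (2021) and Russac et al. (2021) treat finitely many contexts as $\delta\to0$, and the former also treat a Gaussian example. Cho and Kallus (2026) allow general contexts through a learned regression, with asymptotic error control.

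In causal inference, the efficiency bound of Hahn (1998) extends to adaptive designs (Armstrong, 2022; Li and Simchi-Levi, 2026). Robins and Ritov (1997) show that it is not uniformly attainable without smoothness. The closest lower bound to ours is that of Mou et al. (2022). They show that estimation suffers an excess local minimax risk until the sample size reaches a fat-shattering dimension of the model. Our bound is stated through the learning curve of an arbitrary prior, and it covers adaptive sampling and stopping.

Our algorithm builds on matched pairs (McNemar, 1947; Kapelner and Krieger, 2014) and on the use of coincidences in sparse samples (Paninski, 2008). Zeng et al. (2024) use such coincidences to remove confounding in observational studies with $o(n^2)$ strata. Kong and Valiant (2018) estimate explainable variance with fewer samples than learning requires. To our knowledge, the sharp limit on using an unlearned context in an experiment has not been identified before.

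## 2 A General Non-Asymptotic Lower Bound

A *problem* is a prior $\Pi$ on instances, with $\theta_a(x)$ jointly measurable in $(\theta,x)$. We assume that almost surely

$$0<\mu_1(\theta)-\mu_b(\theta)\le\Delta_b\le1\quad(b\ne1),\qquad v\le\theta_a(x)\le1-v\quad(\text{all }a,x). \tag{1}$$

We set $\Delta=\min_b\Delta_b$. The value $v=0$ is allowed, and then the second condition is empty.

A strategy may depend on $\Pi$, but it must be $\delta$-PAC on all instances. Unless an instance is specified, expectations include $\theta\sim\Pi$. A lower bound on $\mathbb E[\tau]$ is thus also a worst-case bound over any class that supports $\Pi$.

A predictor $g$ consists of functions $g_a:\mathcal X\to[0,1]$. An allocation $w$ assigns a probability vector $(w_a(x))_a$ to each context. With the convention $0/0=0$, define

$$V_a(\theta;g,w)=\int\frac{\mathbb E_\theta[(Y-g_a(x))^2\mid x,a]}{w_a(x)}\,\zeta(dx),\qquad T(\theta;g,w)=\max_{b\ne1}\frac{2(V_1+V_b)}{\Delta_b^2}.$$

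Suppose that the gaps equal $\Delta_b$. Then $\inf_{g,w}T$ is the characteristic time of Kato and Ariu for Gaussian rewards with the same conditional means and variances $\sigma_a^2(x)$. For two arms, it equals $2\Delta^{-2}\int(\sigma_1+\sigma_2)^2d\zeta$.

**Definition 2.1.** A *training sample* is a triple $(X,A,Y)$ with $X\sim\zeta$, with $A$ uniform and independent of $X$, and with $Y$ the resulting reward. The *learning curve* of $\Pi$ is

$$T_M=\inf\ \mathbb E\big[T(\theta;\hat g,\hat w)\big].$$

The infimum is over all randomized learners that know $\Pi$ and compute $(\hat g,\hat w)$ from $M$ training samples, drawn independently given $\theta$.

The curve is nonincreasing. The choice $g\equiv1/2$, $w\equiv1/K$ shows that $T_M\le K/\Delta^2$.

**Theorem 2.2.** For every $K\ge2$ and $\alpha\in(0,1)$, there is $c>0$ with the following property. For every $\zeta$, every problem with $\Delta\le c$, every integer $M\ge1/c$ and every $\delta$-PAC strategy,

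$$\mathbb E[\tau]\ \ge\ \min\left\{\Big(T_M-\frac{\alpha}{\Delta^2}\Big)L,\ \ \frac{c\sqrt{M(v+\Delta)L}}{\Delta}\right\}.$$

The proof is in Appendix B.

**Proof sketch.** We reveal a random number $m<M$ of training samples. After that, $n$ further samples lower the entropy of a fresh reward by only $O(n/M)$ on average. This is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

Replacing $\theta$ by its posterior mean would now cost $O(n^2/M)$ in KL divergence, which is too much. We instead perturb every instance in the posterior by $O(\Delta)$. We also attach fictitious marks to the observations, in such a way that only the marked ones need to be made independent of $\theta$. The marked observations depend on $\theta$ only weakly, and this multiplies the cost by $\Delta^2/(v+\Delta)$.

**Efficiency gains from learning.** The time $T_ML$ is achieved by learning first and then betting on regression-adjusted scores, as in Waudby-Smith et al. (2024). We record this standard construction for comparison and prove it in Appendix C.

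**Proposition 2.3.** For every $K$ and $\alpha$, there is $C$ such that the following holds. If the gaps equal $\Delta_b$ and $\Delta\le1/C$, then for every $M$ some $\delta$-PAC strategy satisfies

$$\mathbb E[\tau]\le M+\Big(T_M+\frac\alpha{\Delta^2}\Big)\log\frac1\delta+\frac{C\log\log(1/\Delta)}{\Delta^2}.$$

Since $L/\log(1/\delta)\to1$ as $\delta\to0$, the leading constant in Theorem 2.2 cannot be improved. The two results differ in the price of learning, which is $M$ in the upper bound and $\sqrt{Mn_v}$ in the lower bound. We next show that the smaller price can be attained.

## 3 Two-armed Bandits with Many Contexts

Let $K=2$, and define the *disagreement* of an instance as

$$u(\theta)=\int\big[\theta_1(1-\theta_2)+\theta_2(1-\theta_1)\big]d\zeta\ \ge\ |\mu_1-\mu_2|.$$

It is small when, for example, the arms are two similar versions of a program and the context is the input. Each version may fail on half of the inputs, while the two rarely differ on the same input.

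Partition $\mathcal X$ into countably many cells with masses $\zeta_i$, and suppose that $2v+\Delta\le1$. In the *cell problem*, $\theta_2$ equals $v$ or $1-v-\Delta$ on each cell according to independent fair coins, and $\theta_1=\theta_2+\Delta$.

**Lemma 3.1.** The cell problem satisfies (1), has disagreement at most $2v+\Delta$, and has

$$T_M\ \ge\ \frac{2(1-\Delta^2)}{\Delta^2}\sum_i\zeta_i(1-\zeta_i)^M .$$

For $0<\Delta\le u\le1$, let $\mathcal C(\zeta,\Delta,u)$ be the class of instances with $|\mu_1-\mu_2|\ge\Delta$ and $u(\theta)\le u$. Let $\rho(M)=\zeta\{x:\zeta(\{x\})<1/M\}$ be the mass of the rare contexts, and put

$$\Phi(L)=\frac{uL}{\Delta^2}+\inf_{M\ge1}\left\{\frac{\rho(M)L}{\Delta^2}+\frac{\sqrt{MuL}}{\Delta}\right\}.$$

**Theorem 3.2.** There is a universal $c>0$ such that, for every $\zeta,\Delta,u,\delta$, every $\delta$-PAC strategy satisfies

$$\sup_{\theta\in\mathcal C(\zeta,\Delta,u)}\mathbb E_\theta[\tau]\ge c\,\Phi(L).$$

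Both results are proved in Appendix D.

## 4 Match-and-Stop Algorithm

The algorithm works in stages $j=1,2,\dots$ of size $n_j=2^jn_0$. Its inputs are $\delta$, $\zeta$, a number $n_0>0$, and finite sets $\mathcal M_j\subset[n_j,\infty)$ of resolutions. Each stage uses only its own data.

### 4.1 Sampling Rule

In a stage of size $n$, each arm is pulled an independent $\mathrm{Poisson}(n)$ number of times, regardless of the contexts.

Fix a resolution $M\ge n$, and call $x$ rare if $\zeta(\{x\})<1/M$. Split every other context $x$ into $\lfloor M\zeta(\{x\})\rfloor$ equal cells, by sending each visit to a uniformly random cell. The cell masses $\zeta_i$ then lie in $[1/M,2/M)$.

A cell is *matched* if both arms are pulled in it, which has probability $q_i=(1-e^{-n\zeta_i})^2$. Its *outcome* is the pair formed by the first reward of arm 1 and the first reward of arm 2 in that cell.

### 4.2 Stopping Rule

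Define

$$\hat F_1=\sum_i\frac{\zeta_i}{q_i}\mathbf 1\{i\text{ is matched with outcome }(1,0)\},$$

and define $\hat F_2$ likewise with outcome $(0,1)$. Let $\hat F_3$ and $\hat F_4$ be the total rewards of arms 1 and 2 on rare contexts, divided by $n$. Then

$$\hat\Delta=\hat F_1-\hat F_2+\hat F_3-\hat F_4$$

is unbiased for $\mu_1-\mu_2$. Set $B_1=B_2=9M/n^2$ and $B_3=B_4=1/n$, and let

$$\ell_j=\log\frac{8j(j+1)|\mathcal M_j|}{\delta},\qquad r=\sum_{k=1}^4\Big(2\sqrt{\hat F_kB_k\ell_j}+B_k\ell_j\Big).$$

The algorithm stops after stage $j$ if $|\hat\Delta|>r$ for some $M\in\mathcal M_j$. It recommends arm 1 if that $\hat\Delta$ is positive, and arm 2 otherwise.

When $M\gg n$, almost all cells are unseen, and only $O(n^2/M)$ are matched on average. These few pairs suffice, because the unknown baseline cancels within each of them.

### 4.3 Sample Complexity Analysis

**Theorem 4.1.** There is a universal $C$ such that the following hold.

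1. With $n_0=1$ and $\mathcal M_j=\{2^j,2^{j+1},\dots,2^{2j}\}$, Match-and-Stop is $\delta$-PAC. For all $\Delta\le u$ and all $\theta\in\mathcal C(\zeta,\Delta,u)$, it satisfies $\mathbb E_\theta[\tau]\le C\,\Phi\big(L+\log\log(3/\Delta)\big)$.
2. With inputs tuned to $(\Delta,u)$, it is $\delta$-PAC and satisfies $\mathbb E_\theta[\tau]\le C\,\Phi(L)$ on $\mathcal C(\zeta,\Delta,u)$.

Hence the minimax sample complexity of $\mathcal C(\zeta,\Delta,u)$ is of order $\Phi(L)$.

For two examples, fix $\delta$ and let $u=\Delta$.

- If $\zeta$ is uniform on $\Delta^{-2}$ points, the complexity is of order $\Delta^{-3/2}$. By Lemma 3.1, the cost $\inf_M(M+T_ML)$ of learning first is of order $\Delta^{-2}$ on the cell problem.
- If $\zeta(\{k\})\propto k^{-2}$, the complexity is of order $\Delta^{-5/4}$. Learning first costs at least order $\Delta^{-4/3}$.

**Corollary 4.2 (three-halves law).** Let

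$$M_{\rm crit}=\frac{L}{\Delta^2(v+\Delta)}.$$

Fix $K$ and let $\Delta\to0$, while $\delta$, $v$, $M\ge1$, $\zeta$ and $\Pi$ may vary.

1. If $M/M_{\rm crit}\to\infty$, then all problems and all $\delta$-PAC strategies satisfy $\mathbb E[\tau]\ge(T_M-o(\Delta^{-2}))L$.
2. If $M/M_{\rm crit}\to0$ and $v\to0$, there are two-armed problems with $T_M=(2-o(1))/\Delta^2$ on which a $\delta$-PAC strategy has $\mathbb E[\tau]=o(L/\Delta^2)$.

In part 2, $2/\Delta^2$ is the value obtained by ignoring the contexts. Thus $M$ samples teach nothing to first order, and yet the contexts remove almost the whole cost of the experiment.

### 4.4 Unknown Context Distribution

Theorem 2.2 applies in particular to strategies that are $\delta$-PAC under every context distribution. A polynomial separation survives this stronger requirement.

**Proposition 4.3.** There is a universal $C$ such that the following holds. Let $\mathcal X=[D]$ with $D\ge C\Delta^{-4/3}$, and fix $E\subset[D]$ with $|E|=\Delta D\ge1$. There is a strategy that is $\delta$-PAC under every distribution on $[D]$ and satisfies

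$$\mathbb E_\theta[\tau]\le C\sqrt D\,\Delta^{-2/3}L$$

whenever $\zeta$ is uniform, $(\theta_1,\theta_2)=(1,0)$ on $E$, and $\theta_1=\theta_2\in\{0,1\}$ off $E$.

This bound is $o(L/\Delta^2)$ when $D=o(\Delta^{-8/3})$. With fair coins off $E$, the argument of Lemma 3.1 gives $T_M=(2-o(1))/\Delta^2$ for $M=o(D)$ and $\Delta\to0$. The results of this section are proved in Appendix E.

## 5 Conclusion

A context can shorten an experiment long before it can be learned. The largest possible ratio between the learning time and the context-free sample size is of order $1/(v+\Delta)$, whatever the structure of the reward functions. For two arms, matching repeated contexts attains this limit.

Two questions remain open. When $\zeta$ is unknown, our results place the critical exponent between $4/3$ and $3/2$. Our lower bound also uses the finite entropy of a binary reward, so real-valued rewards need a different argument.

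## A Notation and Standard Facts

A *point* is a triple $(x,a,y)\in\mathcal X\times[K]\times\{0,1\}$. Put $p_\theta(x,a,1)=\theta_a(x)$ and $p_\theta(x,a,0)=1-\theta_a(x)$. For a function $F$ of points and a map $f:\mathcal X\to[K]$, write

$$\int F=\sum_{a,y}\int F(x,a,y)\,\zeta(dx),\qquad\int_fF=\sum_y\int F(x,f(x),y)\,\zeta(dx).$$

For $z,z'\ge0$, let

$$\varphi(z,z')=z\log\frac z{z'}-z+z'=\int_0^1\frac{(1-t)(z-z')^2}{z'+t(z-z')}\,dt. \tag{2}$$

We use Pinsker's inequality $d(z,z')\ge2(z-z')^2$ and the Donsker–Varadhan inequality $\mathbb E_PG\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^G$.

We also use two facts about point processes (Brémaud, 1981, Chapters VI and VIII). Suppose that a process has bounded intensities $\gamma$ and $\gamma'$ under two laws, with $\gamma=0$ wherever $\gamma'=0$. Up to a bounded stopping time, the likelihood ratio and the KL divergence are

$$\prod_{\text{points}}\frac{\gamma}{\gamma'}\cdot\exp\Big(-\iint(\gamma-\gamma')\,dt\Big)\qquad\text{and}\qquad\mathbb E\iint\varphi(\gamma,\gamma')\,dt .$$

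Under a mixture of laws, the intensity is the posterior mean of the intensities.

Finally, a $\delta$-PAC strategy recommends a given suboptimal arm with probability at most $\delta$ even if the best arm is tied. To see this, multiply the reward functions of all arms but one best arm by $1-\iota$, and let $\iota\to0$ on each event $\{\tau\le t\}$.

## B Proof of Theorem 2.2

### B.1 Running a strategy on a Poisson stream

The *stream* of $\theta$ is the Poisson process of points with intensity $p_\theta$ per unit time. Its total rate is $K$, and its points are independent training samples.

Given its random seed and its history, a strategy chooses the next arm through a map $f:\mathcal X\to[K]$. We run the strategy on the stream by accepting the next point with $a=f(x)$ and discarding the others. Accepted points arrive at rate one and reproduce the bandit interaction exactly.

Let $\bar\tau$ be the arrival time of the $\tau$-th accepted point, so that $\mathbb E\bar\tau=\mathbb E\tau$. Let $f_t$ be the map in force at time $t$. Fix a horizon $U$ and put $\sigma=\min(\bar\tau,U)$.

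In the next two lemmas, $\Pi$ is any prior with $p_\theta\ge v$, and $\pi=\mathbb E\,p_\theta$. Let $(X_0,A_0,Y_0)$ be a fresh training sample, and define the mutual information

$$J=I\big(Y_0;\ \text{stream on }[0,2U]\ \big|\ X_0,A_0\big).$$

### B.2 Marking the stream

Let $h$ be a fixed function of points with values in $[0,1]$. Split the stream into unmarked and marked points, with respective intensities

$$p^0_\theta=(1-h)(p_\theta-v/2),\qquad p^1_\theta=(1-h)v/2+hp_\theta .$$

The marks may carry information about $\theta$. The next lemma shows that they are worth at most a doubling of the horizon. Its proof is the tensorization argument for less noisy channels (see Polyanskiy and Wu, 2017).

**Lemma B.1.** Let $\hat p$ be the posterior mean of $p_\theta$ given the stream on $[0,U]$ and its marks. Then $\mathbb E\int\varphi(\hat p,\pi)\le KJ$.

*Proof.* The left side is $K$ times the information about $Y_0$, given $(X_0,A_0)$, in the stream with its marks. Arrival times are uninformative. We may therefore generate these data as a $\mathrm{Poisson}(2KU)$ number of points with marks, each erased with probability $1/2$.

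We replace these points, one at a time, by ordinary points without marks or erasure. The final information is $J$, so it suffices to show that no replacement lowers the information.

Let $W$ consist of $(X_0,A_0)$ and all the other points. Put $p=\mathbb E[p_\theta\mid Y_0,W]$ and $p'=\mathbb E[p_\theta\mid W]$. Given $W$, an ordinary point carries information $K^{-1}\mathbb E\int\varphi(p,p')$ about $Y_0$. The point that it replaces carries

$$\frac1{2K}\,\mathbb E\int\Big[\varphi\big((1-h)(p-\tfrac v2),(1-h)(p'-\tfrac v2)\big)+\varphi\big((1-h)\tfrac v2+hp,\ (1-h)\tfrac v2+hp'\big)\Big].$$

Since $z-v/2\ge z/2$ for $z\ge v$, formula (2) bounds the first term by $2(1-h)\varphi(p,p')$. It bounds the second by $h\varphi(p,p')$. Their sum is at most $2\varphi(p,p')$, as required. ∎

### B.3 Change of measure

**Lemma B.2.** Let $0<\varepsilon\le1/2$. Let $s$ be a function of points with $|s|\le\varepsilon$ and $\sum_y(s\pi)(x,a,y)=0$ for all $(x,a)$. For each $\theta$, define an instance $\theta'$ by

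$$p_{\theta'}=(1-\varepsilon)p_\theta+(\varepsilon+s)\pi .$$

Let $P$ and $Q$ be the laws of the run on $\theta$ and on $\theta'$, where $\theta\sim\Pi$. For every event $\mathcal E$ determined by the run up to time $\sigma$, and every $\beta\in(0,1]$,

$$d\big(P(\mathcal E),Q(\mathcal E)\big)\le\frac12\,\mathbb E_P\int_0^\sigma\!\!\int_{f_t}s^2\pi\,dt+(\beta+2\varepsilon)\varepsilon^2U+\frac{13K}{\beta}\,\frac{\varepsilon^2}{v+\varepsilon}\,UJ .$$

*Proof.* Take $h=(\varepsilon+s)/(1+s)$, which lies in $[0,2\varepsilon]$, and put $\pi^1=\mathbb E\,p^1_\theta$. We consider three laws. Under each, $\theta\sim\Pi$, and given $\theta$ the stream is Poisson with the following intensities.

| Law | Unmarked | Marked |
|---|---|---|
| $P$ | $p^0_\theta$ | $p^1_\theta$ |
| $R$ | $p^0_\theta$ | $\pi^1$ |
| $Q$ | $(1+s)p^0_\theta$ | $(1+s)\pi^1$ |

The first row sums to $p_\theta$. The last row sums to $(1+s)[(1-h)p_\theta+h\pi]=p_{\theta'}$. The strategy ignores the marks, so $P$ and $Q$ agree with the laws in the statement. The auxiliary law $R$ need not come from an instance.

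Let $O$ consist of the seed and the accepted points up to time $\sigma$, with their times and marks. By data processing, it suffices to bound $\mathrm{KL}(P_O\|Q_O)$.

*Step 1: from $P$ to $R$.* Integrate out $\theta$. The unmarked stream has the same law under $P$ and $R$. Under $R$, the marked stream is an independent Poisson process. Under $P$, given the unmarked stream, its intensity is the running posterior mean of $p^1_\theta$.

By the KL formula, Jensen's inequality and data processing,

$$\mathrm{KL}(P_O\|R_O)\le U\,\mathbb E\int\varphi\big((1-h)\tfrac v2+h\hat p,\ (1-h)\tfrac v2+h\pi\big).$$

By (2), the integrand is at most $2\varepsilon\varphi(\hat p,\pi)$. If $v>0$, it is also at most $4\varepsilon^2(\hat p-\pi)^2/v$. Pinsker's inequality gives $\sum_y(\hat p-\pi)^2\le\sum_y\varphi(\hat p,\pi)$. Moreover,

$$\min(2\varepsilon,\ 4\varepsilon^2/v)\le6\varepsilon^2/(v+\varepsilon).$$

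Lemma B.1 therefore yields

$$\mathrm{KL}(P_O\|R_O)\le\Gamma:=\frac{6K\varepsilon^2}{v+\varepsilon}\,UJ. \tag{3}$$

*Step 2: from $R$ to $Q$.* Let $s_i$ be the values of $s$ at the points of $O$, and put

$$\Lambda=\int_0^\sigma\!\!\int_{f_t}s\,(p^0_\theta+\pi^1)\,dt .$$

On the space of pairs $(\theta,O)$,

$$\log\frac{dR}{dQ}=\Lambda-\sum_i\log(1+s_i).$$

The variable $Z=e^{\beta\Lambda}\prod_i(1-\beta s_i)$ is the likelihood ratio obtained by multiplying the intensities of $R$ by $1-\beta s$. Hence $\mathbb E_RZ=1$. We can write

$$\log\frac{dR}{dQ}=\frac{\log Z}\beta+\sum_ik(s_i),\qquad k(s)=-\log(1+s)-\frac{\log(1-\beta s)}{\beta}.$$

Define the joint law $\tilde P(d\theta,dO)=P(dO)\,R(d\theta\mid O)$. Then $\mathrm{KL}(\tilde P\|R)=\mathrm{KL}(P_O\|R_O)\le\Gamma$. The Donsker–Varadhan inequality gives $\mathbb E_{\tilde P}\log Z\le\Gamma$. Since $\sum_ik(s_i)$ depends only on $O$,

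$$\mathrm{KL}(P_O\|Q_O)\le\mathrm{KL}(\tilde P\|Q)\le\Gamma+\frac\Gamma\beta+\mathbb E_P\sum_ik(s_i). \tag{4}$$

*Step 3: the quadratic term.* For $|z|\le1/2$, we have $-\log(1+z)\le-z+z^2/2+|z|^3$. Thus

$$k(s)\le s^2/2+(\beta/2+2\varepsilon)\varepsilon^2.$$

Under $P$, the expected number of points in $O$ is at most $U$.

Both $\sigma$ and $f_t$ are functions of the stream and the independent seed. Therefore

$$\mathbb E_P\sum_is_i^2=\mathbb E_P\int_0^\sigma\!\!\int_{f_t}s^2p_\theta\,dt=\mathbb E_P\int_0^\sigma\!\!\int_{f_t}s^2\hat p\,dt .$$

At each $(x,a)$, the two values of $\hat p-\pi$ are opposite. Hence

$$\sum_ys^2(\hat p-\pi)\le\varepsilon^2|\hat p-\pi|\le\varepsilon^2\Big(\frac\beta2+\frac1{4\beta}\sum_y\varphi(\hat p,\pi)\Big).$$

A second use of Lemma B.1 gives

$$\mathbb E_P\sum_ik(s_i)\le\frac12\mathbb E_P\int_0^\sigma\!\!\int_{f_t}s^2\pi\,dt+(\beta+2\varepsilon)\varepsilon^2U+\frac{K\varepsilon^2UJ}{8\beta}.$$

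Combining this with (3) and (4), and using $v+\varepsilon\le1$, proves the lemma. ∎

### B.4 Completion of the proof

Let $n=\mathbb E\tau$, and suppose that $n$ is smaller than both terms in the theorem. In particular,

$$n\le KL/\Delta^2,\qquad n^2\le c^2M(v+\Delta)L/\Delta^2. \tag{5}$$

Set

$$\eta=\frac{\alpha}{24K},\qquad U=\frac n{\eta^2},\qquad\varepsilon=\frac{4K\Delta}{\eta^2},\qquad\beta=c.$$

We take $c$ small enough that $\varepsilon\le1/2$. We will build a learner from the strategy and reach a contradiction.

*Step 1: pinning.* Let $H_m$ be the conditional entropy of $Y_0$ given $(X_0,A_0)$ and $m$ training samples. Since $0\le H_m\le1$, for every integer $N\ge0$,

$$\frac1M\sum_{m<M}(H_m-H_{m+N})=\frac1M\sum_{m<N}(H_m-H_{m+M})\le\frac NM. \tag{6}$$

Let $S$ be a training set whose size is uniform on $\{0,\dots,M-1\}$. The stream is independent of $S$ given $\theta$. We apply the preceding lemmas to the posterior given $S$.

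Write $\pi_a(x)=\mathbb E[\theta_a(x)\mid S]$, and let $J_S$ be the corresponding value of $J$. Taking $N\sim\mathrm{Poisson}(2KU)$ in (6) gives $\mathbb EJ_S\le2KU/M$.

*Step 2: the learner.* Let $n_S=\mathbb E[\sigma\mid S]$. This is positive, because a $\delta$-PAC strategy takes a sample with positive probability. The learner outputs $g_a=\pi_a$ and

$$w_a(x)=\frac{1-\eta}{n_S}\,\mathbb E\Big[\int_0^\sigma\mathbf 1\{f_t(x)=a\}\,dt\ \Big|\ S\Big]+\frac\eta K .$$

Define

$$\bar V_a=\int\frac{\pi_a(1-\pi_a)}{w_a}\,d\zeta,\qquad\bar T=\max_{b\neq 1}\frac{2(\bar V_1+\bar V_b)}{\Delta_b^2}\ \le\ \frac K{\eta\Delta^2}.$$

We compare $\bar T$ with $T(\theta;g,w)$. A direct calculation gives

$$V_a(\theta;g,w)-\bar V_a=\int(\theta_a-\pi_a)\frac{1-2\pi_a}{w_a}\,d\zeta .$$

The second moment of this difference is at most

$$(K/\eta)^2\ \mathbb E\iint\big|\mathrm{Cov}(\theta_a(x),\theta_a(x')\mid S)\big|\,\zeta(dx)\zeta(dx').$$

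The covariance equals that of two fresh rewards at $(x,a)$ and $(x',a)$. By Pinsker's inequality, its absolute value is at most the square root of their mutual information given $S$. By (6) with $N=1$, this information is at most $1/M$ on average over $S$, the contexts and all $K^2$ pairs of arms.

The second moment is therefore at most $K^4\eta^{-2}M^{-1/2}$. Taking square roots and summing over the arms, we get

$$T_M\le\mathbb E\,T(\theta;g,w)\le\mathbb E\bar T+\frac{2K^3}{\eta\,\Delta^2M^{1/4}}. \tag{7}$$

*Step 3: the alternative.* Fix $S$ with $\bar T\ge\eta/\Delta^2$, and let $b$ attain the maximum in $\bar T$. Put

$$\kappa=\frac{(1+\eta)\Delta_b}{\bar V_1+\bar V_b}=\frac{2(1+\eta)}{\Delta_b\bar T}\le\frac{4\Delta}\eta .$$

Define

$$s(x,1,y)=-\kappa\,\frac{y-\pi_1(x)}{w_1(x)},\qquad s(x,b,y)=\kappa\,\frac{y-\pi_b(x)}{w_b(x)},$$

and let $s=0$ on the other arms. Then $s$ satisfies the hypotheses of Lemma B.2.

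For almost every $\theta$ in the posterior, (1) gives

$$\mu_1(\theta')-\mu_b(\theta')\le\Delta_b-\kappa(\bar V_1+\bar V_b)<0 .$$

So the event $\mathcal E=\{\bar\tau\le U,\ \hat a=1\}$ has $Q(\mathcal E)\le\delta$. It also has $P(\mathcal E)\ge1-\delta-\xi_S$, where $\xi_S=\mathbb P(\bar\tau>U\mid S)$.

Apply the Donsker–Varadhan inequality to $G=(2\cdot\mathbf 1_{\mathcal E}-1)\log\frac{1-\delta}\delta$, for which $\mathbb E_Qe^G\le1$. Since $L=(1-2\delta)\log\frac{1-\delta}{\delta}$ and $\delta\le1/4$, we obtain

$$d(P(\mathcal E),Q(\mathcal E))\ge L(1-4\xi_S).$$

By the definition of $w$, the first term in Lemma B.2 is at most

$$\frac{n_S\,\kappa^2(\bar V_1+\bar V_b)}{2(1-\eta)}=\frac{(1+\eta)^2}{1-\eta}\,\frac{n_S}{\bar T}\le(1+7\eta)\frac{n_S}{\bar T}.$$

Let $e_S$ denote the sum of the other two terms in that lemma. Multiplying by $\bar T$ gives

$$L\bar T\le(1+7\eta)n_S+\frac{\eta L}{\Delta^2}+\frac K{\eta\Delta^2}\,(4L\xi_S+e_S). \tag{8}$$

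The term $\eta L/\Delta^2$ makes (8) valid also when $\bar T<\eta/\Delta^2$.

*Step 4: averaging.* We have $\mathbb En_S\le n$, and Markov's inequality gives $\mathbb E\xi_S\le\eta^2$. Using Step 1, (5), $\varepsilon\ge\Delta$ and $\Delta\le c$, we find

$$\mathbb Ee_S\le(c+2\varepsilon)\varepsilon^2U+\frac{26K^2}{c}\,\frac{\varepsilon^2}{v+\Delta}\,\frac{U^2}{M}\le C'cL,$$

where $C'$ depends only on $K$ and $\eta$.

Take expectations in (8), and use (5), (7) and $M\ge1/c$. This gives

$$LT_M\le n+\frac L{\Delta^2}\Big(12K\eta+\frac{KC'c}{\eta}+\frac{2K^3c^{1/4}}{\eta}\Big).$$

The bracket is at most $\alpha$ when $c$ is small. This contradicts $n<(T_M-\alpha/\Delta^2)L$. ∎

## C Proof of Proposition 2.3

Fix a small $\eta\le1/10$. Use $M$ uniform rounds to run a learner whose value is within $\eta$ of $T_M$. Let $g$ be its predictor, and let $w=(1-\eta)\hat w+\eta/K$. From then on, draw $A_t$ from $w(X_t)$, and set

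$$\psi_{a,t}=\mathbf 1\{A_t=a\}\frac{Y_t-g_a(X_t)}{w_a(X_t)}+\int g_a\,d\zeta .$$

Given $\theta$ and the training data, the differences $\psi_{a,t}-\psi_{b,t}$ are i.i.d. They have mean $\mu_a-\mu_b$, variance at most $V_a+V_b$, and absolute value at most $2K/\eta$.

For $j\ge1$, let $\lambda_j=\eta^2(1-\eta)^j/(2K)$. Say that $a$ has beaten $b$ once, for some $j$, the running product $\prod_t(1+\lambda_j(\psi_{a,t}-\psi_{b,t}))$ has exceeded $Kj(j+1)/\delta$. Stop when one arm has beaten all the others, and recommend it.

Ville's inequality and a union bound show that the error probability is at most $\delta$. If the best arm is unique, the logarithms of its products have positive drift for large $j$. The strategy therefore stops almost surely.

Put $T'=T(\theta;g,w)+\eta/\Delta^2+2$, so that $T'=O(\Delta^{-2})$. The second moment of $\psi_{1,t}-\psi_{b,t}$ is at most $T'\Delta_b^2/2$. For small $\Delta$, there is $j=O(\log(1/\Delta))$ with $\lambda_jT'\Delta_b/2\in[1-\eta,1]$.

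For $|z|\le\eta$, we have $(1+z)^{-\eta}\le1-\eta z+\eta(1+5\eta)z^2/2$. Consequently,

$$\mathbb E\big[(1+\lambda_j(\psi_{1,t}-\psi_{b,t}))^{-\eta}\big]\le\exp\big(-\eta(1-6\eta)/T'\big).$$

Let $\ell=\log(1/\delta)+O(\log\log(1/\Delta))$ bound the logarithms of the thresholds for these $j$. By Markov's inequality, the probability of needing more than $t$ further rounds is at most $K\exp(\eta\ell-\eta(1-6\eta)t/T')$. Summing over $t$, the expected number of further rounds is at most

$$1+\frac{T'}{1-6\eta}\Big(\ell+\frac{1+\log K}{\eta}\Big).$$

Finally, $\mathbb ET'\le(T_M+\eta)/(1-\eta)+\eta/\Delta^2+2$ and $T_M\le K/\Delta^2$. Taking $\eta$ small proves the claim. ∎

## D Proofs of Results in Section 3

### D.1 Proof of Lemma 3.1

Condition (1) is immediate. On each cell, the disagreement is at most $\min(\theta_1+\theta_2,\ 2-\theta_1-\theta_2)=2v+\Delta$.

Cell $i$ is absent from the training set with probability $(1-\zeta_i)^M$. In that case, the posterior means of the two arms on the cell are $(1\pm\Delta)/2$. Every predictor then has expected squared error at least $(1-\Delta^2)/4$ for each arm. The bound follows from $1/w_1+1/w_2\ge4$. ∎

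### D.2 Proof of Theorem 3.2

Let $N$ be the supremum in the theorem, and put $n_*=uL/\Delta^2\ge1/2$.

The constant instance with means $(u\pm\Delta)/2$ lies in the class. Compare it with alternatives in which both means tend to $u/2$ and the order of the arms is reversed. The limiting KL divergence per pull is at most

$$\frac{(\Delta/2)^2}{\frac u2(1-\frac u2)}\le\frac{\Delta^2}u.$$

The expected total divergence must be at least $L$ (Kaufmann et al., 2016, Lemma 1). Hence $N\ge n_*$.

It remains to show that $N\ge cG$, where

$$G=\inf_{M\ge1}\max\{\rho(M)L/\Delta^2,\ \sqrt{Mn_*}\}.$$

We may assume $G\ge C_0n_*$ for a large universal $C_0$. Take $M=G^2/(4n_*)\ge1$, and write $\rho=\rho(M)$. Since $\sqrt{Mn_*}=G/2$, the definition of $G$ gives

$$\rho\ge G\Delta^2/L\ge C_0u,\qquad\rho M\ge C_0^3\,un_*/4\ge C_0^3/8 .$$

Let $E=\{x:\zeta(\{x\})<1/M\}$. Partition $E$ into countably many cells of mass at most $1/M$, by taking the atoms singly and dividing the diffuse part. Under $\zeta(\cdot\mid E)$, consider the cell problem with

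$$\Delta'=\Delta/\rho,\qquad v=(u-\Delta)/(2\rho).$$

Extend its instances by zero off $E$. They then have gap $\Delta$ and disagreement at most $u$ under $\zeta$.

A $\delta$-PAC strategy for $\zeta$ yields one for $\zeta(\cdot\mid E)$, by simulating the rounds off $E$ with zero rewards. By Wald's identity, the new strategy uses at most $\rho N$ samples in expectation on the cell problem.

Let $M'=\lfloor\rho M/2\rfloor\ge\rho M/4$. The conditional cell masses are at most $1/(\rho M)$, so Lemma 3.1 gives $T_{M'}\ge3/(4\Delta'^2)$. For large $C_0$, Theorem 2.2 applies with $\alpha=1/4$. Since $v+\Delta'\ge u/(2\rho)$, it gives

$$\rho N\ge\min\Big\{\frac{\rho^2L}{2\Delta^2},\ c\rho\sqrt{Mn_*/8}\Big\}.$$

Thus $N\ge\min(1/2,\ c/6)\,G$. ∎

## E Proofs of Results in Section 4

### E.1 Proof of Theorem 4.1

Fix a stage $j$ of size $n$ and a resolution $M\in\mathcal M_j$. Let $F_k=\mathbb E\hat F_k$. Then

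$$F_1,F_2\le u(\theta),\qquad F_3,F_4\le\rho(M),\qquad F_1-F_2+F_3-F_4=\mu_1-\mu_2.$$

*Concentration.* Poisson sampling makes the cells independent. Since $n\zeta_i\le2$, we have $q_i\ge(n\zeta_i/3)^2$, and so $\zeta_i/q_i\le9M/n^2$. Hence each $\hat F_k/B_k$ is either a sum of independent $[0,1]$-valued variables or a Poisson variable.

In both cases, the Chernoff exponent for $\hat F_k$ at level $z$ is at least $\varphi(z,F_k)/B_k\ge(\sqrt z-\sqrt{F_k})^2/B_k$. Call the stage *good* if, for all $k$ and all $M\in\mathcal M_j$,

$$\big|\hat F_k^{1/2}-F_k^{1/2}\big|\le\sqrt{B_k\ell_j}.$$

The stage is good with probability at least $1-\delta/(j(j+1))\ge7/8$.

*Correctness.* In a good stage, $|\hat\Delta-(\mu_1-\mu_2)|\le r$. The total error probability is therefore at most $\delta$.

*Stopping.* In a good stage, $r\le\sum_k(2\sqrt{F_kB_k\ell_j}+3B_k\ell_j)$. On $\mathcal C(\zeta,\Delta,u)$, a good stage stops if $r<\Delta/2$. Since $\Delta\le u$, this holds whenever

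$$n_j^2\ge C_1Mu\ell_j/\Delta^2\qquad\text{and}\qquad n_j\ge C_1(\rho(M)+u)\ell_j/\Delta^2, \tag{9}$$

where $C_1$ is universal.

Let $\tilde L$ be the argument of $\Phi$ in the part being proved, and write $\Phi=\Phi(\tilde L)$. Choose $M^*$ that attains the infimum in $\Phi$ within a factor of two. For part 2, take $n_0=\Phi$ and $\mathcal M_j=\{\max(M^*,n_j)\}$.

In both parts, two facts hold whenever $n_j\ge3\Phi$.

- The set $\mathcal M_j$ contains some $M$ with $M^*\le M\le2\max(M^*,n_j)$. In part 1, this follows from $M^*\le8\Phi^2\le n_j^2$.
- We have $\ell_j\le C_2\tilde L\,(1+\log(n_j/\Phi))$. In part 1, this follows from $\Phi=O(\tilde L/\Delta^2)$.

Hence (9) holds whenever $n_j\ge C_3\Phi$. From then on, each stage continues with probability at most $1/8$, while the expected stage lengths double. This gives $\mathbb E_\theta\tau\le C\Phi$.

Finally, $n_j\in\mathcal M_j$ for large $j$, and $\ell_j=o(n_j)$. So (9) eventually holds on every instance with a nonzero gap, with $\Delta$ replaced by that gap and $u=1$. The algorithm thus stops almost surely. ∎

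### E.2 Proof of Corollary 4.2

The second term in Theorem 2.2 equals $c(L/\Delta^2)\sqrt{M/M_{\rm crit}}$. In part 1, for each fixed $\alpha$, it eventually exceeds $KL/\Delta^2\ge T_ML$. Letting $\alpha\to0$ proves part 1.

For part 2, take the cell problem on $D=\lceil\sqrt{MM_{\rm crit}}\rceil$ equally likely contexts. Since $M/D\to0$, Lemma 3.1 and $T_M\le2/\Delta^2$ give $T_M=(2-o(1))/\Delta^2$.

Apply part 2 of Theorem 4.1 with $u=2v+\Delta$. Since $\rho(D)=0$,

$$\mathbb E\tau\le C\,\frac L{\Delta^2}\Big(u+\sqrt{2D/M_{\rm crit}}\Big)=o(L/\Delta^2).\qquad∎$$

### E.3 Proof of Proposition 4.3

Let $n=C_1\sqrt D\,\Delta^{-2/3}$ with $C_1$ large, and put $z=n/\sqrt D\ge1$. For $C\ge C_1^2$, we have $n\le D$. We also have $n\Delta\ge C_1$.

Pull each arm $\mathrm{Poisson}(n)$ times. Let $N_x$ count the pulls of arm 1 at $x$, and let $W=\sum_x(N_x-1)_+$. With $\psi(\lambda)=\lambda-1+e^{-\lambda}$, we have $\mathbb EW=\sum_x\psi(n\zeta_x)$. The Poincaré inequality for the Poisson law gives

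$$\mathrm{Var}\,W\le\sum_xn\zeta_x(1-e^{-n\zeta_x})\le2\,\mathbb EW .$$

Let $W_0=D\psi(n/D)\le z^2/2$. The test *accepts* if all three of the following conditions hold.

1. On $E$, arm 1 earns at least $n\Delta/2$ and arm 2 earns nothing.
2. No context off $E$ produces both a 0 from arm 1 and a 1 from arm 2.
3. $W\le W_0+10z$.

On the instances in the proposition, Chebyshev's inequality shows that the test accepts with probability at least $0.9$.

Now take any $(\zeta,\theta)$ with $\mu_1\le\mu_2$. Call $x$ light if $\zeta_x<\Delta^{1/3}/(2D)$. Since $\theta_1-\theta_2\ge-\theta_2(1-\theta_1)$, one of the following cases occurs.

- *Either $\int_E\theta_1d\zeta\le\Delta/4$ or $\int_E\theta_2d\zeta\ge\Delta/12$.* Then condition 1 holds with probability $O(1/C_1)$.
- *The integral of $\theta_2(1-\theta_1)$ over the non-light contexts off $E$ is at least $\Delta/12$.* Split these contexts into cells as in Section 4.1, with $M=2D\Delta^{-1/3}$. The cells are independent, and the expected number with outcome $(0,1)$ is at least $n^2\Delta/(108M)=C_1^2/216$. So condition 2 holds with probability at most $e^{-C_1^2/216}$.
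- *The light contexts have mass at least $\Delta/12$.* Then there are at least $D\Delta^{2/3}/6$ of them, each with $n\zeta_x\le n/(2D)$. The function $\psi$ is convex, and $\psi''\ge1/e$ on $[0,1]$. Expanding around $n/D$ gives $y:=\mathbb EW-W_0\ge C_1z/150$. So condition 3 holds with probability at most $(z^2+2y)/(y-10z)^2=O(1/C_1)$.

For large $C_1$, the test thus accepts with probability at most $0.1$ whenever $\mu_1\le\mu_2$.

Repeat the test independently, and recommend arm 1 once acceptances exceed rejections by $\log(2/\delta)$. By the gambler's ruin bound, this happens with probability at most $\delta/2$ when $\mu_1\le\mu_2$. On the instances in the proposition, it takes $O(L)$ repetitions in expectation, and hence $O(nL)$ rounds.

On alternate rounds, run a context-free $(\delta/2)$-PAC strategy, and stop when either procedure stops. The combined strategy is $\delta$-PAC under every $\zeta$ and satisfies the stated bound. ∎
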